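# Sharp Thresholds for the Implicit Bias of SGD in ReLU Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a ReLU autoencoder point its neurons at the cluster means of its data? A recent paper states that late-stage stochastic gradient descent (SGD) does this for a 4-component Gaussian mixture, provided the noise is small and training starts near a global minimizer. We determine the selected orientation at every noise level and in every dimension $d$, including from antipodal Gaussian initialization of any scale. There are two explicit thresholds $d_-<d_+$. The neurons align with the means if $d\ge d_+$, align with the bisectors between the means if $d\le d_-$, and settle at a unique intermediate angle otherwise. They remain there for any polynomial number of steps.

This extends the earlier theorem and also corrects it. Its angular equation omits a term, and with the other parameters fixed, small noise $\sigma$ produces a nonzero tilt of order $\sigma\sqrt{\log(1/\sigma)}$. For mixtures with $2r$ components we obtain a sharp local threshold. In high dimension, alignment from random initialization holds at low signal-to-noise ratio and can fail at high signal-to-noise ratio.

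## 1 Introduction

Reconstruction loss does not identify the features of an autoencoder. A regularized linear autoencoder determines them only up to an orthogonal transformation (Kunin et al., 2019). When minimizers form a manifold, however, SGD with step size $\eta$ can move along it over $\eta^{-2}$ iterations (Blanc et al., 2020; Li et al., 2021).

The paper *Implicit Bias of SGD in ReLU Autoencoders*, cited below as [A], applies this idea to a tied-weight ReLU autoencoder of width 4 and a symmetric 4-component Gaussian mixture. Its Theorem 3.1 states that, for sufficiently small noise and initialization near the minimizers, the iterate at time $T/\eta^2$ is arbitrarily close to a mean-aligned solution. We know of no stronger result for this model. It leaves the following question.

> For which noise levels, dimensions and weight decays does SGD select the cluster means, and what does it select otherwise?

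**Main technical contributions.**

(A) Section 2 shows that antipodal Gaussian initialization of any scale lies in the basin of the minimizer manifold, so no warm start is needed.

(B) Section 3 gives the complete phase diagram for four components (Theorem 3.1). Exact alignment holds if and only if $d\ge d_+$, with no restriction on the noise level. Some such condition is necessary, so the ReLU part of [A, Theorem 3.1] is false as stated (Corollary 3.2). Theorem 3.3 treats $2r$ components.

(C) Section 4 separates two competing forces. Noise outside the signal subspace produces gradient ascent on a log-determinant, which favors alignment. For four components, noise inside the signal plane always pushes away from exact alignment. A monotonicity lemma shows that the two forces balance at no more than one interior angle.

(D) Section 5 discusses downstream classification and what remains open.

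## 2 Manifold of Global Minima and Its Basin

### 2.1 Autoencoder and training setup

Let $d\ge r\ge2$ and $[Q,Q_\perp]\in\mathrm O(d)$ with $Q\in\mathbb R^{d\times r}$. The data are $x=Qz+Q_\perp\varepsilon$, with independent
$$z\sim\frac1{2r}\sum_{k=1}^r\big[\mathcal N(se_k,\sigma^2I_r)+\mathcal N(-se_k,\sigma^2I_r)\big],\qquad \varepsilon\sim\mathcal N(0,\lambda_nI_{d-r}),$$
where $s,\sigma,\lambda_n>0$. The main setting of [A] is $r=2$, $\lambda_n=\sigma^2$. Put $\lambda_s=\sigma^2+s^2/r$, fix a weight decay $\lambda\in(\lambda_n,\lambda_s)$, and set
$$\nu=\lambda/\lambda_s,\qquad \rho^2=1-\nu,\qquad \kappa=\lambda_n+2(\lambda-\lambda_n)/\rho^2 .$$
For $W\in\mathbb R^{d\times2r}$ and $\phi(t)=\max(t,0)$, let
$$\ell(W;x)=\tfrac12\|x-W\phi(W^\top x)\|^2+\tfrac\lambda2\|W\|^2,\qquad L(W)=\mathbb E\,\ell(W;x).$$
Matrix norms are Frobenius norms. SGD is $W_{k+1}=W_k-\eta\nabla\ell(W_k;x_k)$ with i.i.d. samples. Population gradient flow (pGF) is $\dot W=-\nabla L(W)$.

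### 2.2 Global minimizers and antipodal initialization

Up to a permutation of neurons, the global minimizers are [A, Proposition B.6]
$$\mathcal M=\{v(R):=\rho[QR,-QR]\ :\ R\in\mathrm O(r)\}.$$
The mean-aligned set $\mathcal M_*$ consists of those $v(R)$ for which $R$ is a signed permutation. Let $\mathcal B$ be the set of $W$ from which pGF converges to a point $\Phi(W)\in\mathcal M$. *Antipodal Gaussian initialization* means $W_0=[A,-A]$, where $A$ has i.i.d. centered Gaussian entries of any positive variance.

**Proposition 2.1 (Basin).** *The set $\mathcal B$ is an open neighborhood of $\mathcal M$. It contains every $[A,-A]$ with $\det(Q^\top A)\ne0$. Under antipodal Gaussian initialization, $W_0\in\mathcal B$ almost surely, and $\Phi(W_0)=v(R_0)$ with $R_0$ Haar distributed.*

The proof is in Appendix B.3.

## 3 Main Result: Which Orientation SGD Selects

We say that SGD **settles in** a set $\mathcal S$ from $W_0$ if, for every $\tau>0$, there is $T<\infty$ such that for every $N>2$,
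$$\lim_{\eta\downarrow0}\mathbb P\big(\operatorname{dist}(W_k,\mathcal S)<\tau\ \text{ for all }\ T\eta^{-2}\le k\le\eta^{-N}\big)=1 .$$
Suppose this holds for almost every value of a random $W_0$ independent of the samples. Dominated convergence then gives the form used in [A]: for all $\tau,\delta,N$ there are $T,\eta_0$ such that the event above has probability at least $1-\delta$ for $\eta<\eta_0$.

Let $r=2$. The *angle* of $v(R)$ is the angle $\theta\in[0,\pi/4]$ between any of its neurons and the nearest cluster mean. Write $\mathcal M(\theta)$ for the minimizers with that angle, so that $\mathcal M(0)=\mathcal M_*$. Let $R_\theta$ be the counterclockwise rotation by $\theta$, let $y=R_\theta^\top z$, and let $m_{ij}=\mathbb E|y_1|^i|y_2|^j$. Define the following functions of $\theta$:
$$U=m_{11}^2,\qquad U_0=s^4\sin^2\theta\cos^2\theta,\qquad \Gamma=\frac{4\lambda_sm_{31}/m_{11}-m_{40}-2m_{22}}{2\lambda_s^2-U},$$
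$$\Psi=\frac{U_0'}{U'}-\Gamma,\qquad D=2+\frac{8\lambda^2\big((\lambda_s+\kappa)^2-U\big)}{3(\lambda_s+\lambda)^2\lambda_n\kappa}\,\Psi. \tag{1}$$
They extend continuously to $[0,\pi/4]$ and do not depend on $d$. Appendix D.3 gives closed forms. The thresholds are
$$d_+=D(0),\qquad d_-=D(\pi/4).$$

**Theorem 3.1 (Phase diagram).** *Let $r=2$, and let $s,\sigma,\lambda_n,\lambda,d$ be any parameters allowed in Section 2.1. Then $d_+>\max(2,d_-)$, and the following angle is well defined:*
$$\theta_*=\begin{cases}0,& d\ge d_+,\\ \text{the unique solution of }D(\theta)=d,& d_-<d<d_+,\\ \pi/4,& d\le d_-.\end{cases}$$
*SGD settles in $\mathcal M(\theta_*)$ from every $W_0\in\mathcal B$ for which the angle of $\Phi(W_0)$ is not in $\{0,\pi/4\}\setminus\{\theta_*\}$. In particular, it does so from almost every antipodal Gaussian initialization.*

For $d\ge d_+$ this is the conclusion of [A] at any noise level, from a larger set of initializations, and uniformly over a polynomial time horizon.

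All three phases occur. The first occurs for large $d$. The second occurs for small $\sigma$, by the next corollary. The third occurs for $d=2$ and small $s/\sigma$ (Appendix D.3). As an example, $s=1$, $\sigma=0.1$, $\lambda_n=\sigma^2$ and $\lambda=0.1$ give $d_+\approx11.6$.

**Corollary 3.2 (Small noise).** *Let $r=2$ and $\lambda_n=\sigma^2$. Fix $d$, $s$ and $\lambda\in(0,s^2/2)$. As $\sigma\downarrow0$,*
$$\sigma^2d_+\to\frac{2(\pi-2)}3\,\frac{\lambda s^2}{s^2-2\lambda},\qquad \theta_*=(2+o(1))\,\frac\sigma s\sqrt{\log\frac s\sigma}.$$

For every small $\sigma$, then, SGD started in $\mathcal M(\theta_*)$ stays a fixed positive distance from $\mathcal M_*$. This contradicts [A, Theorem 3.1]. That statement becomes true if its noise bound $\sigma_0$ is allowed to depend on the tolerance $\tau$. Remark 4.5 locates the error.

**Theorem 3.3 ($2r$ components).** *Let $r\ge2$, and fix $s,\sigma,\lambda_n,\lambda$.*

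*(a) There is a real number $d_r$, with $d_2=d_+$, such that:*

- *If $d>d_r$, SGD settles in $\mathcal M_*$ whenever $\Phi(W_0)$ lies in a fixed neighborhood of $\mathcal M_*$.*
- *If $d<d_r$, there is $\tau_0>0$ such that SGD settles in $\{v\in\mathcal M:\operatorname{dist}(v,\mathcal M_*)\ge\tau_0\}$ whenever $W_0\in\mathcal B$ and $\Phi(W_0)\notin\mathcal M_*$.*

*(b) Let $p_d$ be the probability, over antipodal Gaussian $W_0$, that SGD settles in $\mathcal M_*$. There is $\gamma_r>0$, depending only on $r$, such that $s/\sigma\le\gamma_r$ implies $p_d\to1$ as $d\to\infty$.*

*(c) Some restriction on $s/\sigma$ is needed in (b). For $r=7$, fixed $s$ and $\lambda<s^2/7$, and sufficiently small $\sigma$ with $\lambda_n=\sigma^2$, we have $\limsup_dp_d<1$.*

## 4 Proof Outline: From SGD to the Angular Dynamics

Write $W=[A+P,-A+P]$, so that $P$ measures the failure of antipodal pairing. Near $\mathcal M$, let $\mathsf R(A)\in\mathrm O(r)$ be the polar factor of $Q^\top A$, and put $R_k=\mathsf R(A_k)$. For $R\in\mathrm O(r)$ set
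$$y=R^\top z,\quad D_y=\operatorname{diag}(\operatorname{sgn}y),\quad M(R)=\mathbb E|y||y|^\top,\quad B=R^\top Q^\top P,\quad C=Q_\perp^\top P,$$
where $|y|$ is taken entrywise. Define a symmetric operator $\mathcal H_R$ and a random matrix $\zeta_R$ by
$$\langle P,\mathcal H_RP\rangle=\mathbb E\big\|B|y|+D_yB^\top y\big\|^2+\operatorname{Tr}\big(C(M+\kappa I)C^\top\big),\tag{2}$$
$$\zeta_R=\big(2\nu Qz+(1+\nu)Q_\perp\varepsilon\big)|y|^\top .$$
Up to scalars, these are the Hessian and the sample gradient in $P$ at $v(R)$. Let $\Pi_R$ solve $\mathcal H_R\Pi_R+\Pi_R\mathcal H_R=\mathbb E\,\zeta_R\otimes\zeta_R$, and define
$$V(R)=-\tfrac18\,\mathbb E_{P\sim\mathcal N(0,\Pi_R)}\operatorname{grad}_R\langle P,\mathcal H_RP\rangle .\tag{3}$$
The gradient is taken on $\mathrm O(r)$ with the Frobenius metric and with $P$ held fixed. Let $\psi_t$ be the flow of $V$.

**Proposition 4.1 (Effective dynamics).** *Let $W_0\in\mathcal B$ with $\Phi(W_0)=v(R_{\rm in})$, and put $k_\eta=\lceil\eta^{-1}\log^2\eta\rceil$. Then $R_{k_\eta}\to R_{\rm in}$ in probability. For fixed $T$ and $N>2$, with probability tending to one,*
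$$\operatorname{dist}(W_k,\mathcal M)\le2\eta^{0.49},\qquad\|R_{k+j}-\psi_{j\eta^2}(R_k)\|\le\eta^{1/5}$$
*for all $k_\eta\le k\le\eta^{-N}$ and $0\le j\le T\eta^{-2}$.*

This is a quantitative, long-horizon form of the general reduction in [A, Theorem C.6], and it agrees with that theorem. The main new work is the evaluation of $V$.

**Lemma 4.2 (Block reduction).** *Let $F(R)=\log\det(M(R)+\kappa I)$. There is a smooth vector field $V_{\rm sig}$, depending only on $r,s,\sigma$, such that*
$$V=\nu^2V_{\rm sig}+\tfrac1{16}(d-r)(1+\nu)^2\lambda_n\kappa\operatorname{grad}F .$$

**Lemma 4.3 (Angular equation).** *For $r=2$, the flow of $V$ is*
$$\dot\theta=-\frac{(1+\nu)^2\lambda_n\kappa\,U'(\theta)}{32\big((\lambda_s+\kappa)^2-U(\theta)\big)}\,\big(d-D(\theta)\big).$$

**Lemma 4.4 (Monotonicity).** *For all $s,\sigma>0$, $U'$ is positive on $(0,\pi/4)$ and zero at its endpoints, $\Psi$ is strictly decreasing on $[0,\pi/4]$, and $\Psi(0)>0$.*

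Hence $d-D(\theta)$ changes sign at most once, from negative to positive. Theorem 3.1 follows (Appendix D.4).

**Remark 4.5 (Comparison with [A, Lemma 4.3]).** The derivative in (3) holds $P$ fixed, so the coordinates $B=R_\theta^\top Q^\top P$ rotate. This contributes a term proportional to
$$\mathbb E\,y_1^3y_2=-\tfrac18s^4\sin4\theta .$$
In [A, Appendix D.5.3] the rotation of $B$ is not differentiated, and the proof of [A, Lemma D.9] sets this moment to zero by symmetry. The law of $y$ is invariant under a quarter turn, but in general not under $y_1\mapsto-y_1$. The omitted term is $U_0'/U'$ in (1). At a fixed interior angle, it and $\Gamma$ both tend to $1$ as $\sigma\to0$, so it cancels the leading term that [A] retains.

## 5 Discussion

**Source of alignment.** Since $d_+>2$, exact alignment in the 4-component model always requires noise outside the signal plane. For small $\sigma$, Corollary 3.2 says that the total variance $(d-2)\sigma^2$ of this noise must exceed about $0.76\,\lambda/\rho^2$.

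**Downstream classification.** At angle $\theta$, a linear probe for XOR labels has error at most $3\exp(-s^2(1-\sin2\theta)/(8\sigma^2))$ [A, Proposition E.1]. Theorem 3.1 identifies the angle at which to evaluate this bound. The small-noise tilt changes the exponent only by a factor $1-o(1)$. In the bisector phase, SGD selects the orientation at which the bound is weakest.

**Open cases.** We do not prove that initialization with independent neurons lies in $\mathcal B$ up to permutation, and we do not treat widths above $2r$. For $r\ge3$, Theorem 3.3 is not a complete phase diagram. Throughout, $\eta\to0$ with all other parameters fixed.

## References

- [A] Anonymous. Implicit bias of SGD in ReLU autoencoders. Under review, ICLR 2027.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505, 2019.
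- D. Balduzzi et al. The shattered gradients problem. ICML, 2017.
- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.
- N. Ghosh, S. Frei, W. Ha, B. Yu. The effect of SGD batch size on autoencoder learning. arXiv:2308.03215, 2023.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- G. Katzenberger. *Solutions of a stochastic differential equation forced onto a manifold by a large drift.* PhD thesis, University of Wisconsin–Madison, 1990.
- D. Kunin, J. Bloom, A. Goeva, C. Seed. Loss landscapes of regularized linear autoencoders. ICML, 2019.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.
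- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? arXiv:2110.06914, 2021.
- F. Pashakhanloo, J. Zavatone-Veth. Stimulus symmetries can confound representational similarity analyses. arXiv:2605.21324, 2026a.
- F. Pashakhanloo, J. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640, 2026b.
- G. Pavliotis, A. Stuart. *Multiscale Methods.* Springer, 2008.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR* 21, 2020.

## Appendix Overview

Appendix A covers related work. Appendix B studies the loss and proves Proposition 2.1. Appendix C proves Proposition 4.1. Appendix D computes the drift and proves the main results. Auxiliary symbols are local to each subsection.

## A Additional Related Work

**Shallow autoencoders.** Ghosh et al. (2023) show that batch size affects which feature a single neuron selects on orthogonal data. Pashakhanloo and Zavatone-Veth (2026a) observe orientation drift in ReLU autoencoders on isotropic data, and the same authors (2026b) study scale drift in linear ones. Antipodal initialization is related to the "looks linear" scheme of Balduzzi et al. (2017). It reduces pGF to a linear autoencoder flow, of a kind studied by Bah et al. (2019).

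**Late-stage SGD.** Reduction to a manifold goes back to Katzenberger (1990). Appendices B and C use several ideas from [A]: isolating the antipodal kernel terms, using the nearest-point projection, bounding high moments of the normal displacement, and averaging with a quadratic corrector (see also Pavliotis and Stuart, 2008). The form (2) also appears there. We rederive what is needed because our conclusion differs.

**Optimization on $\mathrm O(r)$.** Theorem 3.3(b) relies on the landscape theorem of Jin (2026) for the $\ell_4$ objective of Zhai et al. (2020).

## B Geometry of the Loss

In the coordinates $Z=(A,P)$, SGD reads $Z_{k+1}=Z_k-\frac\eta2g(Z_k;x_k)$, where $g=(g_A,g_P)=\nabla_Z\ell$. The normal space of $\mathcal M$ at $(\rho QR,0)$ is $\{(QRS+Q_\perp K,P):S=S^\top\}$. Near $\mathcal M$, the nearest point to $Z$ is $\pi(Z)=(\rho Q\mathsf R(A),0)$. Write $n=Z-\pi(Z)$.

### B.1 Sample gradients

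With $e=x-W\phi(W^\top x)$,
$$\nabla_{w_i}\ell=-\phi(w_i^\top x)e-\mathbf 1_{\{w_i^\top x>0\}}(w_i^\top e)x+\lambda w_i .\tag{4}$$
The density of $x$ is at most $Ce^{-c\|x\|^2}$. By polar coordinates, the set where the gates of $w$ and $w'$ differ has measure $O(\|w-w'\|/\|w\|)$ under any polynomial multiple of this envelope. The jump in (4) carries a factor $\|w_i\|$. So on bounded sets,
$$\|g(Z)\|\le C(1+\|x\|^2),\qquad \mathbb E\|g(Z)-g(Z')\|^q\le C\|Z-Z'\|\quad(q=1,2).\tag{5}$$
In particular $\nabla L=\mathbb Eg$ is locally Lipschitz everywhere. Since $L$ is coercive, pGF exists for all positive times and is unique.

Each $\ell(\cdot;x)$ is constant on $\mathcal M$, so on $\mathcal M$ the sample gradient is almost surely normal. There $e=\nu Qz+Q_\perp\varepsilon$, and adding (4) over each antipodal pair gives $g_P=-\rho\zeta_R$.

### B.2 Expansion near the manifold

**Lemma B.1.** *The operator $\mathcal H_R$ is positive definite. Near $\mathcal M$, with $R=\mathsf R(A)$, we have $\langle n,\nabla L\rangle\ge c\|n\|^2$ and*
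$$\nabla_PL=\rho^2\mathcal H_RP+O(\|n\|^2),\qquad D\mathsf R(A)[\nabla_AL]=\tfrac12\operatorname{grad}_R\langle P,\mathcal H_RP\rangle+O(\|n\|^3).$$

*Proof.* **1. The nonsmooth part.** Let $k(w,w')=\mathbb E\,\phi(w^\top x)\phi(w'^\top x)$. By central symmetry of $x$, the loss $L$ is a polynomial plus $\sum_{i<j}(w_i^\top w_j)k(w_i,w_j)$. The kernel is smooth at linearly independent pairs, being an integral against nondegenerate bivariate Gaussian densities. Thus near $\mathcal M$ we have $L=L_0+L_1$ with $L_0$ smooth and
$$L_1=\sum_{i=1}^r(\|p_i\|^2-\|a_i\|^2)J(a_i,p_i),\qquad J(a,p)=\tfrac12\mathbb E\big((p^\top x)^2-(a^\top x)^2\big)_+ .$$
The wedge $\{|a^\top x|<|p^\top x|\}$ has weighted measure $O(\|p\|)$. Hence $J=O(\|p\|^3)$ and $\nabla_pJ=O(\|p\|^2)$.

To differentiate in $a$ along $b$, substitute $x'=(I+t\,ab^\top/\|a\|^2)x$, so that $(a+tb)^\top x=a^\top x'$. The $t$-derivative now falls only on $p^\top x$, the density and the Jacobian. The differentiated integrand is supported on the wedge and bounded by $C\|p\|^2e^{-c\|x'\|^2}$. So $\nabla_aJ=O(\|p\|^3)$. It follows that $\nabla_AL_1=O(\|P\|^3)$ and $\nabla_PL_1=O(\|P\|^2)$.

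**2. The smooth part.** Central symmetry and exchange of the two blocks of $W$ show that $L$ is even in $P$. So is $L_1$, and hence so is $L_0$. Taylor's theorem gives, for a smooth $\mathcal G(A)$,
$$\nabla_AL=\nabla_AL(A,0)+\tfrac12\nabla_A\langle P,\mathcal G(A)P\rangle+O(\|P\|^3),\qquad\nabla_PL=\mathcal G(A)P+O(\|P\|^2).\tag{6}$$
Splitting the output into its odd and even parts in $x$,
$$L=\tfrac12\mathbb E\|x-(AA^\top+PP^\top)x\|^2+\lambda\|Z\|^2+\tfrac12\mathbb E\Big\|\tfrac12\sum_jw_j|w_j^\top x|\Big\|^2.$$
At $A=\rho QR$, the part of the first two terms that is quadratic in $P$ equals $(\lambda-\lambda_n)\|C\|^2$. The even output vanishes at $P=0$, and its $L^2$ derivative in the direction $P$ is
$$\rho QR\big(B|y|+D_yB^\top y+D_yC^\top\varepsilon\big)+\rho Q_\perp C|y|.$$
Therefore $\mathcal G(\rho QR)=\rho^2\mathcal H_R$.

If (2) vanishes, then $C=0$ and $BS+SB^\top=0$ for every diagonal sign matrix $S$. Then $B$ is skew and commutes with every such $S$, so $B=0$.

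**3. The paired loss.** With $X=Q^\top A$ and $K=Q_\perp^\top A$, up to a constant,
$$L(A,0)=\tfrac{\lambda_s}2\|X^\top X-\rho^2I\|^2+(\lambda-\lambda_n)\|K\|^2+\tfrac{\lambda_s+\lambda_n}2\|KX^\top\|^2+\tfrac{\lambda_n}2\|K^\top K\|^2.\tag{7}$$
Its normal Hessian is positive definite. Together with (6), this gives the coercivity bound.

Write $X=R(\rho I+S)$ with $S$ symmetric. By (7), $R^\top\nabla_XL(A,0)$ is a symmetric matrix plus $(\lambda_s+\lambda_n)SK^\top K$. The derivative of the polar factor annihilates $R$ times any symmetric matrix. So $D\mathsf R[\nabla_AL(A,0)]=O(\|n\|^3)$.

Finally, for smooth $f$ we have $D\mathsf R(\rho QR)[\nabla f]=\rho^{-2}\operatorname{grad}_Rf(\rho QR)$. Apply this to the middle term in (6). Replacing $A$ by $\rho QR$ in that term costs $O(\|n\|^3)$. ∎

The operators $\mathcal H_R$ and $\mathbb E\,\zeta_R\otimes\zeta_R$ are smooth in $R$, because they are built from integrals of fixed functions of $y$ against the density of $R^\top z$. Hence $V$ is smooth.

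### B.3 Proof of Proposition 2.1

By Lemma B.1, pGF started in a small tube around $\mathcal M$ contracts $\|n\|$ exponentially and moves at speed $O(\|n\|)$. It therefore converges. So $\mathcal B$ is the set of points whose flow enters this open tube, and $\mathcal B$ is open.

The set $\{P=0\}$ is invariant because $L$ is even in $P$. On it, (7) gives
$$\dot X=-X\big[\lambda_s(X^\top X-\rho^2I)+\tfrac{\lambda_s+\lambda_n}2K^\top K\big],\qquad \tfrac{d}{dt}\|K\|^2\le-2(\lambda-\lambda_n)\|K\|^2 .$$
Thus $K\to0$, and $X$ stays invertible by Liouville's formula. Each ordered eigenvalue $\mu>0$ of $XX^\top$ satisfies $\dot\mu=\mu[2\lambda_s(\rho^2-\mu)+O(\|K\|^2)]$ almost everywhere. So $\mu\to\rho^2$, and the flow enters the tube.

This flow commutes with $A\mapsto AO$ for $O\in\mathrm O(r)$, and the Gaussian law is invariant under these maps. The limit is therefore Haar distributed. ∎

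## C SGD near the Manifold

### C.1 Proof of Proposition 4.1

**Phase 1: entrance and confinement.** Let $\delta_k=\operatorname{dist}(Z_k,\mathcal M)$, and let $\delta_*$ be the radius of a tube on which Lemma B.1 holds. Fix a small $\alpha>0$. Choose a time $S$ at which pGF is within $\alpha/2$ of its limit, and put $k_0=\lfloor S/\eta\rfloor$.

Stop SGD when it leaves a bounded neighborhood of the pGF path. By (5), its noise martingale has variance $O(\eta)$ up to time $k_0$. Doob's and Grönwall's inequalities show that $Z_{k_0}$ is within $\alpha$ of the pGF limit with probability tending to one. Condition on this event, and let $k_{\rm ex}$ be the next exit time from the tube.

For an integer $p\ge1$, expand $\delta_{k+1}^{2p}\le\|n_k-\frac\eta2g\|^{2p}$. Coercivity, (5) and Young's inequality give, before exit,
$$\mathbb E_k\delta_{k+1}^{2p}\le(1-c_p\eta)\delta_k^{2p}+C_p\eta^{p+1},$$
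where $\mathbb E_k$ conditions on the past. Optional stopping and iteration yield
$$\mathbb P(k_{\rm ex}\le\eta^{-N-1})\le\frac{\alpha^{2p}+C_p\eta^{p-N}}{\delta_*^{2p}},\qquad \mathbb E[\delta_k^{2p};k<k_{\rm ex}]\le\alpha^{2p}e^{-c_p\eta(k-k_0)}+C_p\eta^p .$$
Take $p>50(N+1)$. By Markov's inequality and a union bound, $\delta_k\le\delta:=\eta^{0.49}$ for all $k_\eta\le k\le\eta^{-N-1}$, except with probability $(\alpha/\delta_*)^{2p}+o(1)$.

Since $\|\nabla L\|\le C\delta_k$ in the tube, we also have
$$\mathbb E\|Z_{k_\eta\wedge k_{\rm ex}}-Z_{k_0}\|\le C\eta\sum_{k_0\le k<k_\eta}\mathbb E[\delta_k;k<k_{\rm ex}]+C\eta\sqrt{k_\eta}\le C\alpha+o(1).$$
Letting $\alpha\downarrow0$ proves the confinement claim and $R_{k_\eta}\to R_{\rm in}$.

**Phase 2: averaging.** Replace every sample of norm above $\log(1/\eta)$ by $0$. With probability tending to one, none of the first $\eta^{-N-1}$ samples changes. The conditional moments below change by less than any power of $\eta$. We write $\tilde O$ to hide logarithms, and work on the event $\{\delta_k\le\delta\}$.

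The map $\mathsf R$ is constant along normal fibers, and $g$ is normal on $\mathcal M$. So $D\mathsf R[g_A]$ and $D^2\mathsf R[g_A,g_A]$ vanish on $\mathcal M$.

Fix a matrix entry and suppress its index. Write that entry of $\frac12\operatorname{grad}_R\langle P,\mathcal H_RP\rangle$ as $\langle P,\mathcal D_RP\rangle$, with $\mathcal D_R$ symmetric. Let $\Delta$ denote a one-step increment. Taylor's theorem, (5) and Lemma B.1 give
$$\mathbb E_k\Delta R=-\tfrac\eta2\langle P,\mathcal D_RP\rangle+O(\eta\delta^3+\eta^2\delta^{1/2}),\qquad\mathbb E_k\|\Delta R\|^2=O(\eta^2\delta).$$

Let $\mathcal C_R$ solve $\rho^2(\mathcal H_R\mathcal C_R+\mathcal C_R\mathcal H_R)=\mathcal D_R$. It is smooth in $R$. Put $\chi_k=\langle P_k,\mathcal C_{R_k}P_k\rangle$. The two Lyapunov equations imply
$$\rho^2\,\mathbb E\langle\zeta_R,\mathcal C_R\zeta_R\rangle=\operatorname{Tr}(\mathcal D_R\Pi_R)=-4V(R).$$
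Now expand the quadratic form $\chi$. The change of $\mathcal C_{R_k}$ contributes $O(\delta^2\,\mathbb E_k\|\Delta R\|)$, so
$$\mathbb E_k\Delta\chi=-\tfrac\eta2\langle P,\mathcal D_RP\rangle-\eta^2V(R_k)+O(\eta\delta^{5/2}+\eta^2\delta^{1/2}).$$
Subtracting,
$$\Delta(R-\chi)=\eta^2V(R_k)+O(\eta^{2.22})+\xi_k .$$
Here $\xi_k$ is a martingale difference, which we set to zero when $\delta_k>\delta$. It satisfies $|\xi_k|=\tilde O(\eta)$ and $\mathbb E_k\xi_k^2=\tilde O(\eta^2\delta)$.

Freedman's (1975) inequality says that a martingale with increments at most $b$ and total conditional variance at most $v$ exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2v+2bu))$. On any window of $T\eta^{-2}$ steps, the partial sums of $\xi_k$ therefore exceed $\eta^{0.22}$ with probability at most $\exp(-\eta^{-0.04})$, for small $\eta$.

Take a union bound over windows and entries, and use $\chi=O(\delta^2)$. With probability tending to one,
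$$R_{k+j}=R_k+\eta^2\sum_{i<j}V(R_{k+i})+O(\eta^{0.22})$$
for all the stated $k,j$. Grönwall's inequality finishes the proof. ∎

### C.2 Trapping sets

**Lemma C.1.** *Let $\mathcal K\subset\mathrm O(r)$ be compact, with $\psi_t(\mathcal K)\subset\operatorname{int}\mathcal K$ for all $t>0$. If the trajectory $\psi_t(R_{\rm in})$ meets $\mathcal K$, then SGD settles in $v(\mathcal K)$.*

*Proof.* Choose $T>0$ with $\psi_T(R_{\rm in})\in\operatorname{int}\mathcal K$. By Proposition 4.1, $R_{\lfloor T/\eta^2\rfloor}\in\mathcal K$ with probability tending to one. The set $\bigcup_{1/2\le t\le1}\psi_t(\mathcal K)$ is a compact subset of $\operatorname{int}\mathcal K$. On the event of Proposition 4.1, induction therefore puts $R_k$ in $\mathcal K$ after each further block of $\lfloor\eta^{-2}\rfloor$ steps. Within each block, $R_k$ stays within $\eta^{1/5}$ of $\mathcal K$. ∎

## D The Effective Drift and the Main Theorems

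### D.1 Proof of Lemma 4.2

Both $\mathcal H_R$ and $\mathbb E\,\zeta_R\otimes\zeta_R$ are block diagonal in $(Q^\top P,C)$, because $\varepsilon$ is centered and independent of $z$. In the first block, the Hessian depends only on $r,s,\sigma,R$, and the covariance is $\nu^2$ times such a quantity. This block gives $\nu^2V_{\rm sig}$.

In the second block, each of the $d-r$ rows of $C$ has stationary covariance $\frac12(1+\nu)^2\lambda_nM(M+\kappa I)^{-1}$. Since $\operatorname{Tr}M=r\lambda_s$ is constant, any derivative $\partial$ in $R$ satisfies
$$\operatorname{Tr}\big(\partial M\,M(M+\kappa I)^{-1}\big)=-\kappa\operatorname{Tr}\big(\partial M\,(M+\kappa I)^{-1}\big)=-\kappa\,\partial F .$$
Substitute this in (3). ∎

### D.2 Proof of Lemma 4.3

Write $u=m_{11}$, $m=\mathbb Ey_1^3y_2$ and $B=\begin{pmatrix}\alpha&\beta\\\gamma&\delta\end{pmatrix}$. The law of $y$ is invariant under $(y_1,y_2)\mapsto(-y_2,y_1)$. Hence $m_{ij}=m_{ji}$ and $\mathbb Ey_1y_2^3=-m$. For the same reason, $y_1y_2$, $y_1y_2|y_1y_2|$ and $\operatorname{sgn}(y_1y_2)\|y\|^2$ have mean zero. Since $y_1'=y_2$ and $m_{40}=\text{const}-U_0$, we get $m=-U_0'/4$.

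The first term of (2) is
$$q=2\lambda_s\|B\|^2+2\lambda_s(\alpha^2+\delta^2)+4u(\alpha\beta+\gamma\delta).$$
With $P$ fixed, $(\alpha,\beta,\gamma,\delta)'=(\gamma,\delta,-\alpha,-\beta)$. Therefore
$$q'=4u'(\alpha\beta+\gamma\delta)+4\lambda_s(\alpha\gamma-\beta\delta).\tag{8}$$

Order the coordinates as $(\alpha,\beta;\delta,\gamma)$. The Hessian block is then $2\operatorname{diag}(G,G)$, and the noise covariance is $4\nu^2\begin{pmatrix}S&mJ\\-mJ&S\end{pmatrix}$, where
$$G=\begin{pmatrix}2\lambda_s&u\\u&\lambda_s\end{pmatrix},\qquad S=\begin{pmatrix}m_{40}&m_{31}\\m_{31}&m_{22}\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

The diagonal blocks of the stationary covariance are $2\nu^2X$, where $GX+XG=S$. Entrywise, this says
$$4\lambda_sX_{11}+2uX_{12}=m_{40},\quad2\lambda_sX_{22}+2uX_{12}=m_{22},\quad3\lambda_sX_{12}+u(X_{11}+X_{22})=m_{31}.$$
Solving gives $X_{12}=u\Gamma/6$. Since $GJ+JG=3\lambda_sJ$, the off-diagonal block is $2\nu^2mJ/(3\lambda_s)$. Thus
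$$\mathbb E\alpha\beta=\mathbb E\gamma\delta=\frac{\nu^2u\Gamma}3,\qquad\mathbb E\alpha\gamma=-\mathbb E\beta\delta=\frac{2\nu^2m}{3\lambda_s}.$$

By (8), $\mathbb Eq'=\frac43\nu^2(\Gamma U'-U_0')=-\frac43\nu^2U'\Psi$. Also $F=\log((\lambda_s+\kappa)^2-U)$ and $\|R_\theta'\|^2=2$. So (3) and Lemma 4.2 give
$$\dot\theta=\frac{\nu^2}{12}U'\Psi-\frac{(d-2)(1+\nu)^2\lambda_n\kappa\,U'}{32((\lambda_s+\kappa)^2-U)} .$$
This is the stated equation, because $\nu/(1+\nu)=\lambda/(\lambda_s+\lambda)$. ∎

### D.3 Proof of Lemma 4.4

The function $\Psi$ depends only on $\theta$ and $s/\sigma$, so take $\sigma=1$. Put
$$c=s^2/2,\qquad\Lambda=\lambda_s=c+1,\qquad\delta=c\cos2\theta,\qquad x_\pm=c\pm\delta,\qquad t=U_0=c^2-\delta^2 .$$
The variable $t$ increases with $\theta$, and $t'$ vanishes exactly at $\theta=0$ and $\theta=\pi/4$. Subscripts $t$ denote derivatives in $t$. For a function $f$, let $\langle f\rangle$ be its average over $[x_-,x_+]$, and let $\bar f=\frac12(f(x_+)+f(x_-))$.

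**1. A Laplace representation.** Let $h(a)=\mathbb E|\mathcal N(a,1)|$ and $H(x)=h(\sqrt x)^2$. Then $h''=\sqrt{2/\pi}\,e^{-a^2/2}$ and $h=ah'+h''$. With $x=a^2$ and $\tau=(1+v^2)/2$,
$$\frac{d(h'^2)}{dx}=\frac{h'h''}a=\frac2\pi\int_0^1e^{-\tau x}dv,\qquad H'=h'^2+\frac{h'h''}a .$$
Integrating twice from $x=\infty$ gives
$$H(x)=x+w(x),\qquad w(x)=\int e^{-\tau x}d\mu,\qquad d\mu=\frac2\pi\frac{1-\tau}{\tau^2}\,dv,\qquad\tfrac12\le\tau\le1 .\tag{9}$$
Put $k=1-H'=\int\tau e^{-\tau x}d\mu$. From (9),
$$H(0)=H'(0)=\tfrac2\pi,\qquad 0<H''\le\tfrac2{3\pi}e^{-x/2},\qquad0<-H'''\le\tfrac2{5\pi}e^{-x/2},\tag{10}$$
and both upper bounds are equalities at $x=0$. In particular $0<w\le2/\pi$ and $2/\pi\le H'<1$.

**2. The function $U$.** Given the cluster, $y_1$ and $y_2$ are independent. Hence $U=H(x_+)H(x_-)$ and
$$U_t=\frac{H(x_+)H'(x_-)-H'(x_+)H(x_-)}{x_+-x_-}=1-\langle k\rangle-\bar H\langle H''\rangle-\langle H'\rangle\bar k .\tag{11}$$
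The first expression is positive because $(\log H)''<0$. So $0<U_t<1$, which proves the claims about $U'$.

By (9),
$$U-t=\int2e^{-\tau c}(c\cosh\tau\delta+\delta\sinh\tau\delta)\,d\mu+\iint e^{-(\tau+\tau')c}\cosh((\tau-\tau')\delta)\,d\mu\,d\mu .$$
Both terms are power series in $\delta^2=c^2-t$ with nonnegative coefficients.

Let $S(z)=\sinh\sqrt z/\sqrt z$, so that $S,S'>0$ and $\cosh\sqrt z=S+2zS'$. Below, $S$ and $S'$ are evaluated at $z=\tau^2\delta^2$. Put $d\tilde\mu=\tau^2e^{-\tau c}d\mu$. Differentiating twice and discarding the double integral gives
$$U_{tt}\ge\int\big[\tfrac\tau2S+(c\tau^2+\tau)S'\big]d\tilde\mu>0 .\tag{12}$$
In the same notation,
$$\langle H''\rangle=\int S\,d\tilde\mu,\qquad\langle k\rangle+\bar k=\int\big[\tfrac2\tau S+2\tau\delta^2S'\big]d\tilde\mu.\tag{13}$$

By (12), $U_t$ is largest at $\delta=0$, where it equals $Y(c):=H'(c)^2-H(c)H''(c)$. By (10), $Y(0)=8/(3\pi^2)<0.3$ and
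$$Y'=H'H''-HH'''\le e^{-c/2}\Big[\tfrac2{3\pi}+\tfrac2{5\pi}\big(c+\tfrac2\pi\big)\Big]\le0.3\,(1+c/2)e^{-c/2}\le0.3 .$$
Thus $U_t\le\min(1,0.3\Lambda)$. Also $U\le\Lambda^2$ by Cauchy–Schwarz. Therefore
$$\Xi:=\frac{2\Lambda^2-U}{U_t^2}\ge\max(\Lambda^2,11).\tag{14}$$

**3. The function $\Gamma$.** Let $j(x)=h''(\sqrt x)/h(\sqrt x)=\sqrt{2/\pi}\,e^{-x/2}H(x)^{-1/2}$. Using $\mathbb E|\mathcal N(a,1)|^3=(a^2+2)h+ah'$, we find
$$m_{31}/m_{11}=\Lambda+2-\bar j,\qquad m_{40}=2c^2-t+6c+3,\qquad m_{22}=t+2c+1 .$$
Hence
$$\Gamma=\frac{2\Lambda^2-t+3+2\Lambda(1-2\bar j)}{2\Lambda^2-U}.\tag{15}$$

Since $\log H$ is concave, $j$ is log-convex. So $j''\ge j'^2/j=\frac j4(1+H'/H)^2$. Since $1-\tau\le\frac12$, (9) gives $H''\le h'h''/(2a)=jH'/2$. On $[0,2c]$ we have $H<2\Lambda$, and therefore
$$j''\ge H''\Big(\frac1{2H'}+\frac1H\Big)\ge H''\Big(\frac12+\frac1{2\Lambda}\Big),\qquad\text{so}\qquad2\Lambda\langle j''\rangle\ge(c+2)\langle H''\rangle.\tag{16}$$

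Convexity also gives $2\bar j\le j(0)+j(2c)\le1+e^{-c}$. Since $U>t$ and $2\Lambda e^{-c}\le2$, (15) shows that $\Gamma>1$.

**4. Monotonicity.** Differentiate $\Psi=1/U_t-\Gamma$, using $(2\bar j)_t=-\langle j''\rangle$:
$$-(2\Lambda^2-U)\Psi_t=\Xi\,U_{tt}+2\Lambda\langle j''\rangle+\Gamma U_t-1 .$$
Now use $\Gamma>1$, $\bar H\le c+2/\pi$ and $\langle H'\rangle\le1$, together with (11)–(13) and (16). The right side is at least
$$\int\Big\{\Big[\frac{\Xi\tau}2+2-\frac2\pi-\frac2\tau\Big]S+\tau\big[\Xi(c\tau+1)-2\delta^2\big]S'\Big\}d\tilde\mu .$$
By (14) and $\tau\ge\frac12$, the first bracket is at least $\frac34-\frac2\pi>0$. The second is at least $(1+c)^2(1+c/2)-2c^2>0$. Hence $\Psi_t<0$.

**5. The endpoint $\theta=0$.** Here (11) reads $U_t=\frac2\pi\langle H'-H''\rangle$, with the average over $[0,2c]$. Also $U=\frac2\pi H(2c)$. By (10) and (15),
$$U_t\le\min(0.64,\ 0.28+0.22c),\qquad\Gamma\le\frac{2c^2+4c+5}{2c^2+2.72c+1.59}.$$
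For $c\le3/2$, the inequality $\Gamma U_t<1$ follows from $0.19+0.5c+0.56c^2-0.44c^3>0$. For $c\ge3/2$, it follows from $0.72c^2+0.16c-1.61>0$. So $\Psi(0)>0$. ∎

As $c\to0$, (11) and (15) give $\Psi\to3\pi^2/8-3/(2-4/\pi^2)>0$ uniformly in $\theta$. Hence $d_->2$ for small $s/\sigma$, as claimed in Section 3.

### D.4 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* The factor $(\lambda_s+\kappa)^2-U$ is positive and decreasing. By Lemma 4.4, $D(0)>2$, and $D$ decreases strictly for as long as $D\ge2$. If $D$ falls below $2$, it stays below $2$. Since $d\ge2$, the angle $\theta_*$ is well defined, and $d-D(\theta)$ has the sign of $\theta-\theta_*$ on $(0,\pi/4)$.

The field $V$ is equivariant under left and right multiplication by signed permutations, which are symmetries of the data and relabelings of the neurons. So Lemma 4.3 governs the angle on all of $\mathrm O(2)$. Every angle in $(0,\pi/4)$ converges monotonically to $\theta_*$. Apply Lemma C.1 to the set of $R$ whose angle is within $\epsilon$ of $\theta_*$, for arbitrarily small $\epsilon$. The last assertion follows from Proposition 2.1. ∎

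*Proof of Corollary 3.2.* Let $\gamma=s/\sigma\to\infty$, and use the notation of D.3 with $c=\gamma^2/2$. At $\theta=0$, (11) and (15) give $U_t\to2/\pi$ and $\Gamma\to1$. So $\Psi(0)\to\pi/2-1$. In the original units, $U(0)\to0$, $\lambda_s\to s^2/2$ and $\kappa\to2\lambda s^2/(s^2-2\lambda)$. Substituting in (1) gives the limit of $\sigma^2d_+$.

Next fix $\beta>0$ and choose $\theta$ so that $x_-=\gamma^2\sin^2\theta=\beta\log\gamma$. For large $\gamma$, (11) gives $k(x_-)/\pi\le1-U_t\le3k(x_-)$. By (9), $k(x_-)=\gamma^{-\beta/2+o(1)}$. By (15), $\Gamma-1$ lies between two positive multiples of $\gamma^{-2}$.

If $\beta<4$, then $\gamma^2\Psi\to\infty$, so $D(\theta)>d$. If $\beta>4$, then eventually $\Psi<0$, so $D(\theta)<d$. Therefore $\gamma^2\sin^2\theta_*=(4+o(1))\log\gamma$. ∎

### D.5 Proof of Theorem 3.3

Let $h(a)=\mathbb E|\mathcal N(a,\sigma^2)|$. Then
$$M_{ii}=\lambda_s,\qquad M_{ij}(R)=\frac1r\sum_kh(sR_{ki})h(sR_{kj})\quad(i\ne j).\tag{17}$$
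All off-diagonal entries of $M(I)$ equal some $m_0\in(0,\lambda_s]$. So all off-diagonal entries of $(M(I)+\kappa I)^{-1}$ equal $-\omega$, where
$$\omega=\frac{m_0}{(\lambda_s+\kappa-m_0)(\lambda_s+\kappa+(r-1)m_0)}>0 .$$

**(a)** Both $V_{\rm sig}$ and $\operatorname{grad}F$ are equivariant under signed permutations. Their values at $I$ are skew and commute with all diagonal sign matrices, so they vanish.

Their linearizations at $I$ commute with conjugation by signed permutations. Diagonal sign matrices act on the skew matrices $e_ie_j^\top-e_je_i^\top$, $i<j$, by distinct characters, and permutations act transitively on the pairs. Hence both linearizations are scalars, say $b_1$ and $-b_2$.

To see that $b_2>0$, rotate by $\theta$ in the first two coordinates, and put $h_1=h(s\cos\theta)$ and $h_2=h(s\sin\theta)$. Then $M$ is even in $\theta$, and
$$\sum_{i\ne j}M_{ij}=\text{const}+\tfrac4r\big[h_1h_2+(r-2)h(0)(h_1+h_2)\big].$$
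Since $h'(s)<sh''(0)$ and $h(s)>h(0)$, both $h_1h_2$ and $h_1+h_2$ have positive second derivative at $\theta=0$. So $F''(0)=-\omega\sum_{i\ne j}M_{ij}''(0)<0$, which gives $b_2>0$.

Set
$$d_r=r+\frac{16\nu^2b_1}{(1+\nu)^2\lambda_n\kappa\,b_2}.$$
By Lemma 4.2, the linearization of $V$ at every signed permutation is a positive multiple of $(d_r-d)\,\mathrm{Id}$. Lemma 4.3 shows that $d_2=d_+$.

In a small punctured ball around a signed permutation, the distance to the center decreases strictly along the flow if $d>d_r$, and increases strictly if $d<d_r$. In the first case apply Lemma C.1 to arbitrarily small closed balls. In the second apply it to the complement of the open balls.

**(b)** Rescale so that $\sigma=1$ and $s=\gamma$. This changes $F$ by a constant. Let $f(R)=\sum_{i,j}R_{ij}^4$. Insert $h(a)=\sqrt{2/\pi}\,(1+a^2/2-a^4/24+O(a^6))$ in (17). The term of order $\gamma^2$ does not depend on $R$. In $C^2(\mathrm O(r))$ we obtain $M(R)-M(I)=O(\gamma^4)$ and
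$$\sum_{i\ne j}\big(M_{ij}(R)-M_{ij}(I)\big)=-\frac{r+2}{6\pi r}\gamma^4(f(R)-r)+O(\gamma^6).$$
For small $\gamma$, the inverse of $M(I)+\kappa I$ is $O((1+\kappa)^{-1})$, and $\omega$ is of order $(1+\kappa)^{-2}$. Expanding the log-determinant gives, uniformly in $\kappa$,
$$\frac{F-F(I)}{\omega\gamma^4}=\frac{r+2}{6\pi r}(f-r)+O(\gamma^2)\quad\text{in }C^2 .$$

Jin (2026) proves that the Riemannian Hessian of $f$ has a positive eigenvalue at every critical point on $\mathrm O(r)$ that is not a signed permutation. The signed permutations are nondegenerate maxima, since $f(e^\Omega)=r-2\|\Omega\|^2+O(\|\Omega\|^3)$. They are also critical for $F$, by (a). By compactness and the inverse function theorem, both properties of $f$ pass to $F$ when $\gamma\le\gamma_r$.

The function $F$ is real analytic, so each gradient ascent trajectory converges, by Łojasiewicz's theorem. For a $C^1$ diffeomorphism, the points that converge to fixed points with an expanding eigenvalue form a null set (Lee et al., 2019). Applied to the time-one map, this shows that Haar-almost every trajectory converges to a signed permutation.

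After a change of time, Lemma 4.2 gives $V=\operatorname{grad}F+O(1/d)$ in $C^1$, and $V$ vanishes at the signed permutations. So for all large $d$, each signed permutation attracts a ball whose radius does not depend on $d$. By continuous dependence on the vector field, almost every $R$ flows under $V$ into one of these balls for all sufficiently large $d$. Proposition 2.1, Lemma C.1 and dominated convergence give $p_d\to1$.

**(c)** As $\sigma\to0$, $F$ converges uniformly, up to an additive constant, to $F_0(R)=\log\det(|R|^\top|R|+\kappa_0I)$ for some $\kappa_0>0$. Here $|R|$ is taken entrywise. Let $R^\circ$ be the circulant with first row $\frac12(-1,1,1,0,1,0,0)$, a normalized classical weighing matrix. It is orthogonal. The supports of any two rows meet in exactly two positions, and likewise for columns.

*Every nonzero tangent vector at $R^\circ$ has a nonzero entry outside the support of $R^\circ$.* Suppose $\Delta_{kj}=R^\circ_{kj}t_{kj}$ is tangent. Take a rectangle $\{k,k'\}\times\{j,j'\}$ in the support. Differentiating row and column orthogonality gives
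$$t_{kj}+t_{k'j}=t_{kj'}+t_{k'j'},\qquad t_{kj}+t_{kj'}=t_{k'j}+t_{k'j'} .$$
So opposite corners carry equal values. Apply this to $\{k,k+o\}\times\{k+o,k+2o\}$ for $o\in\{1,2,4\}$, with indices mod $7$. It shows that $t$ is constant on each of these three cyclic diagonals and agrees there with the main diagonal. Thus $t$ is constant. The row norms are fixed, so $t=0$.

*The point $R^\circ$ is a strict local maximum of $F_0$.* Let $E=|R^\circ|$. Then $E^\top E=\frac12(I+\mathbf 1\mathbf 1^\top)$ and $E\mathbf 1=2\cdot\mathbf 1$. So the gradient of $X\mapsto\log\det(X^\top X+\kappa_0I)$ at $E$ is $c_1E-c_2\mathbf 1\mathbf 1^\top$ with $c_2>0$. Let $\Delta=R^\circ\Omega$ with $\Omega$ skew. The first-order contribution of the support is a multiple of $\langle R^\circ,\Delta\rangle=0$. Hence
$$F_0(R^\circ e^\Omega)-F_0(R^\circ)=-c_2\sum_{R^\circ_{kj}=0}|\Delta_{kj}|+O(\|\Omega\|^2)\le-c_3\|\Omega\|$$
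for small $\Omega$, where $c_3>0$ by the previous paragraph.

Take a small closed ball $\mathcal U$ around $R^\circ$ that contains no signed permutation. For small $\sigma$ we have $F(R^\circ)>\max_{\partial\mathcal U}F$. By Sard's theorem, $F$ has a regular value $a$ strictly between these two numbers. Then $\operatorname{grad}F$ points strictly inward on the boundary of $\mathcal K=\mathcal U\cap\{F\ge a\}$, and so does $V$ for all large $d$.

The set $\mathcal K$ has positive Haar measure and does not depend on $d$. By Lemma C.1, SGD settles in $v(\mathcal K)$, and hence not in $\mathcal M_*$, whenever $\Phi(W_0)\in v(\mathcal K)$. Proposition 2.1 now gives $\limsup_dp_d<1$. ∎
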